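# Low Rank Without Loss: Sharp Recovery and Efficient Inference for Task-Specific LLM Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leaderboards built from sparse pairwise votes can be resolved by task when the task-by-model score matrix has low rank. Li, Simchi-Levi and Sun (2026b) prove entrywise recovery and efficient score-gap inference in this model. Their bounds carry polylogarithmic factors. Their inference also needs a known design and a stability factor that they bound in general only by $C\sqrt{\bar d}$, where $\bar d$ is the larger dimension. We construct an estimator that does not use the design and whose entrywise error equals the efficient influence-function average up to a sub-exponential remainder of order $\bar d/n$. Its max-norm error is of order $\sqrt{\bar d\log\bar d/n}$, and it is locally minimax including the leading constant. Efficient inference on a nondegenerate score gap holds as soon as $n/\bar d\to\infty$, a condition that is necessary even for consistency. All task-specific ranks can be covered simultaneously once $n/(\bar d\log\bar d)\to\infty$, with no alignment condition. We also prove that the stability factor is always bounded.

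*Keywords:* Bradley–Terry–Luce model; low-rank ranking; local minimax risk; semiparametric efficiency; simultaneous inference.

## 1 Introduction

Platforms such as Chatbot Arena (Chiang et al., 2024) rank large language models from side-by-side votes. A user choosing a model usually cares about one kind of task, and each task receives only a small share of the votes. A low-rank score matrix lets tasks borrow information from one another. The statistical questions are how accurately $n$ votes determine the scores, and how many votes a confidence statement requires.

Li, Simchi-Levi and Sun (2026b), cited below as LSS, answer both questions in part. Their Theorem 3.1 bounds the max-norm error by $\sqrt{\bar d\log^c(n\bar d)/n}$, with $c\ge7$ in their supplement. Their Theorems 4.1 and 5.1 give efficient and simultaneous inference when this rate, multiplied by a factor $C_A$, tends to zero. Here $C_A$ is the normalized $\ell_\infty\to\ell_\infty$ norm of the inverse restricted information. They prove $C_A=O(1)$ for exactly uniform sampling with nearly constant Fisher weights, and $C_A\lesssim\sqrt{\bar d}$ otherwise. The general bound yields inference only for $n\gg\bar d^{\,2}\log^c(n\bar d)$, which exceeds the number of entries of the matrix.

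We obtain the following improvements. The second and third rows assume the alignment condition of LSS.

| | LSS | This paper |
|---|---|---|
| Max-norm error | $\sqrt{\bar d\log^c(n\bar d)/n}$ | $\sqrt{\bar d\log\bar d/n}$, optimal constant |
| Efficient gap inference | $n\gg C_A^2\bar d\log^c(n\bar d)$ | $n\gg\bar d$, which is necessary |
| Gaussian approximation error, fixed family | $C_A\sqrt{\bar d\log^c(n\bar d)/n}+(\bar d\log^7n/n)^{1/6}$ | $\sqrt{\bar d/n}\,\log(e+n/\bar d)$ |
| Simultaneous rank coverage | $n\gg C_A^2\bar d\log^c(n\bar d)$, with alignment | $n\gg\bar d\log\bar d$, no alignment |
| Design for inference | known, near-uniform | unknown, zero probabilities allowed |

Our contributions are as follows.

- **A finite-sample efficient expansion.** Theorem 3.1 linearizes the estimator with a remainder free of logarithms and of $C_A$. The other guarantees for the estimator rest on it.
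- **The exact max-norm risk.** Theorem 3.3 identifies the local minimax risk as an explicit Gaussian expectation and shows that the estimator attains it.
- **Inference at the consistency threshold.** Section 4 shows that $C_A=O(1)$ and that efficient inference needs no more data, in order, than consistent estimation.
- **Certification without alignment.** Section 5 covers all ranks, including in regimes where uniform alignment cannot hold.

The paper is theoretical. As in LSS, the rank, score range and signal strength are fixed, and we do not optimize the dependence on them.

### 1.1 Related work and positioning

**Low-rank preference models.** The obstacle measured by $C_A$ was identified by Li, Simchi-Levi and Sun (2026a). They bypass it by whitening the score, which replaces the efficient influence function by a different one. Fan, Kwon and Zhu (2025) obtain entrywise bounds and inference for heterogeneous preferences by regularizing the matrix of win probabilities. Huang and Gu (2026) prove oracle-efficient rowwise expansions for generalized factor models. They observe individual entries under uniform sampling and need polylogarithmically many observations per row, but allow weaker signals than we do.

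**Methods we build on.** Our initializer adapts the estimator of Cai and Zhou (2013), analyzed with the complexity bound of Srebro and Shraibman (2005). Rowwise refinement follows Chen and Li (2024) and LSS. Cross-fitted correction follows Chernozhukov et al. (2018) and Xia and Yuan (2021). The dominant role of the diagonal of the Bradley–Terry information appears in Simons and Yao (1999) and Gao, Shen and Zhang (2023). Exact sup-norm constants obtained from many independent tests go back to Korostelev (1993). The ingredients added here are a pointwise bound on the inverse information, a Newton step that needs no operator-norm concentration, and a reduction that makes the interacting tests of the lower bound independent.

## 2 Problem Setup

There are $d_1$ tasks and $d_2$ models, and $\bar d=\max(d_1,d_2)$. The score matrix $\Theta^\star$ belongs to
$$
\mathcal P(B,b)=\{\Theta\in\mathbb R^{d_1\times d_2}:\ \operatorname{rank}\Theta=r,\ \Theta\mathbf 1=0,\ \|\Theta\|_\infty\le B,\ \sigma_r(\Theta)\ge b\sqrt{d_1d_2}\}.
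$$
The matrix norms $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are entrywise, and $|\cdot|$ is the Euclidean norm. The assumptions of LSS imply membership with $b=c_{\rm sig}/(\kappa\sqrt r)$ in their notation.

**Observation model.** A *score gap* is a matrix $e_t(e_m-e_{m'})^\top$ with $m\ne m'$. We observe $n\ge8$ independent copies of $(X,Y)$, where $X$ is a random score gap and
$$
Y\mid X\sim\mathrm{Bernoulli}(\sigma(\eta^\star)),\qquad \eta^\star=\langle X,\Theta^\star\rangle,\qquad \sigma(x)=(1+e^{-x})^{-1}.
$$
The loss is $\ell(y,\eta)=\log(1+e^\eta)-y\eta$. The average over an index set $I$ is written $\mathbb P_I$.

**Sampling design.** The law of $X$ is unknown. We assume that, for every score gap $\Gamma$ and every matrix $T$ with $T\mathbf 1=0$,
$$
\Pr(X=\Gamma)\le \frac{C_0}{d_1d_2^2},\qquad \mathbb E\langle X,T\rangle^2\ge \frac{c_0\|T\|_F^2}{d_1d_2}. \tag{1}
$$
The near-uniform designs of LSS satisfy (1), because $\sum_{m<m'}(x_m-x_{m'})^2=d_2|x|^2$ for centered $x$. Condition (1) also permits pairs that are never compared.

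**Efficiency benchmark.** Let $G$ be the operator $GT=\mathbb E[\sigma'(\eta^\star)\langle X,T\rangle X]$. Let $\mathbb T$ be the tangent space at $\Theta^\star$ of the row-centered rank-$r$ matrices, and let $\mathcal A^\dagger$ be the pseudoinverse of $P_{\mathbb T}GP_{\mathbb T}$. LSS show that the efficient influence function and efficient variance for $\langle\Gamma,\Theta^\star\rangle$ are
$$
\phi_\Gamma=\{Y-\sigma(\eta^\star)\}\langle X,\mathcal A^\dagger\Gamma\rangle,\qquad V_\Gamma=\langle\Gamma,\mathcal A^\dagger\Gamma\rangle .
$$
Put $\Xi_I=\mathbb P_I[\{Y-\sigma(\eta^\star)\}X]$, so that $\langle\Gamma,\mathcal A^\dagger\Xi_I\rangle=\mathbb P_I\phi_\Gamma$.

**Ranking targets.** We write $\mathrm{rk}_t(m)$ for the rank of model $m$ on task $t$, with ties broken by a fixed order. The difference between the $K$th and $(K+1)$st largest scores on task $t$ is $\Delta_K(t)$.

**Constants.** The estimator uses $r$ and two fixed numbers, $M\ge1+\max(B,B/b)$ and $\tau\in(0,\tau_0]$. The threshold $\tau_0$ is defined in Section S.1 and depends only on $(r,B,b,c_0,C_0)$. Constants $c,C$ depend only on these quantities and on $M,\tau$. In limits, the dimensions, design and parameter may all vary with $n$.

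## 3 Ranking Recovery: Refinement, Expansion, and Minimax Risk

### 3.1 Initialization, local refinement, and global correction

Call each task and each model a *node*. Set $d_v=d_1$ for a task and $d_v=d_2$ for a model. A factor vector $\theta=(A,L)$ assigns to node $v$ a vector $\theta_v\in\mathbb R^r$, namely the row $a_t$ of $A$ or the row $l_m$ of $L$. It represents the matrix $\Theta(\theta)=AL^\top R$, where $R=\mathrm{Id}-\mathbf 1\mathbf 1^\top/d_2$. Factor vectors carry the inner product
$$
\langle u,w\rangle=\sum_v u_v^\top w_v/d_v,
$$
with norm $\|\cdot\|$. Let $\mathcal B=\{\theta:\max_v|\theta_v|\le M\}$, and let $\mathrm{Proj}$ be the nodewise projection onto $\mathcal B$.

For $X=e_t(e_m-e_{m'})^\top$, write $v\in X$ if $v$ is one of the nodes $t,m,m'$. Put $\eta_\theta(X)=a_t^\top(l_m-l_{m'})$ and $z_v(\theta,X)=\partial\eta_\theta(X)/\partial\theta_v$. The gradient of $\eta_\theta(X)$ in the weighted inner product is $g_\theta(X)=(d_vz_v(\theta,X))_v$. The empirical score and information are
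$$
S_I(\theta)=\mathbb P_I[\{Y-\sigma(\eta_\theta)\}g_\theta],\qquad H_I(\theta)u=\mathbb P_I[\sigma'(\eta_\theta)\langle g_\theta,u\rangle g_\theta].
$$
The operator $H_I(\theta)^-$ inverts the eigenvalues of $H_I(\theta)$ that are at least $\tau$ and replaces the others by zero. We use three operations.

- $\mathsf{Fac}(\Theta)=\mathrm{Proj}(\sqrt{d_1}\,\widehat U,\ \Theta^\top\widehat U/\sqrt{d_1})$, where $\widehat U$ holds the top $r$ left singular vectors of $\Theta$.
- $\mathsf{Loc}_I(\theta)_v$ minimizes $\mathbb P_I\ell(Y,\eta_{\theta[v\to y]})$ over $|y|\le M$. Here $\theta[v\to y]$ is $\theta$ with $\theta_v$ replaced by $y$. All nodes are updated in parallel.
- $\mathsf{Glob}_{I,I'}(\theta)=\mathrm{Proj}\{\theta+H_I(\theta)^-S_{I'}(\theta)\}$.

Let $\|\Theta\|_{\rm fac}$ be the minimum of $\max_t|a_t|\max_m|l_m|$ over factorizations $\Theta=AL^\top$ of any width. This is a norm, and its balls are semidefinite representable.

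**Algorithm 1 (Cyclic local and global refinement).**

1. Discard at most seven observations and split the rest into equal folds $I_1,\dots,I_8$.
2. Let $\Theta^{(0)}$ minimize $\mathbb P_{I_1}\ell(Y,\langle X,\Theta\rangle)$ subject to $\Theta\mathbf 1=0$ and $\|\Theta\|_{\rm fac}\le M^2$.
3. Set $\Theta^{(1)}=\Theta\big(\mathsf{Glob}_{I_3,I_4}\circ\mathsf{Loc}_{I_2}\circ\mathsf{Fac}(\Theta^{(0)})\big)$.
4. Set $\check\theta=\mathsf{Loc}_{I_5}\circ\mathsf{Fac}(\Theta^{(1)})$ and $\Theta^{(2)}=\Theta\big(\mathsf{Loc}_{I_8}\circ\mathsf{Glob}_{I_6,I_7}(\check\theta)\big)$.
5. Run steps 2–4 for all eight cyclic shifts of the folds. Return the average $\widehat\Theta$ of the eight matrices $\Theta^{(2)}$.

The algorithm uses only convex programs and spectral decompositions.

### 3.2 Why the refinement is efficient

**Other nodes matter only through their mean-square error.** No single task or opponent accounts for a disproportionate share of a node's comparisons. The off-diagonal part of the information therefore maps the norm $\|\cdot\|$ boundedly into the maximum norm.

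**The two steps have different jobs.** The global step produces the efficient linear term, with a remainder that is of second order in mean square. The last local step converts this into a second-order bound at every node. It also adds a linear term, which cancels in the cyclic average.

**Theorem 3.1 (Entrywise efficient expansion).** *Let $\Theta^\star\in\mathcal P(B,b)$ and assume (1). Define $\mathcal R$ by*
$$
\widehat\Theta-\Theta^\star=\mathcal A^\dagger\Xi_{[n]}+\mathcal R .
$$
*For all $n\ge8$ and $p\ge1$,*
$$
\max_{t,m}\big(\mathbb E|\mathcal R_{tm}|^p\big)^{1/p}\le \frac{Cp\,\bar d}{n}.
$$

The bound is informative even for $\bar d\ll n\ll\bar d\log\bar d$, when some nodes typically appear in no comparison.

### 3.3 Exact max-norm risk and top-$K$ recovery

**Corollary 3.2 (Uniform recovery).** *For every $x\ge1$, with probability at least $1-e^{-x}$,*
$$
\|\widehat\Theta-\Theta^\star\|_\infty\le C\sqrt{\bar d(\log\bar d+x)/n}.
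$$
*On this event, sorting $\widehat\Theta$ recovers the top-$K$ set of every task for which $\Delta_K(t)$ exceeds twice the right side.*

Call a factorization $\Theta=AL^\top$ of width $r$ *normalized* if $A^\top A=d_1\mathrm{Id}$. Fix $\Theta^0\in\mathcal P(B/2,2b)$ with normalized factorization $\theta^0$. Take independent vectors
$$
\xi_v\sim N\Big(0,\ \big\{n\,\mathbb E[\sigma'(\eta_{\theta^0})\,z_v(\theta^0,X)z_v(\theta^0,X)^\top]\big\}^{-1}\Big),
$$
and define
$$
w_n=\mathbb E\max_{t,m}\big|\xi_t^\top l_m^0+\xi_m^\top a_t^0\big|,\qquad \varepsilon_n=\sqrt{\bar d\log\bar d/n}.
$$
The covariance of $\xi_v$ is the Cramér–Rao bound for node $v$ when all other nodes are known.

**Theorem 3.3 (Exact local minimax risk).** *Assume (1), $\bar d\to\infty$ and $\varepsilon_n\ll\rho_n\ll1$. Let $\mathcal N_n=\{\Theta\in\mathcal P(B,b):\|\Theta-\Theta^0\|_\infty\le\rho_n\}$. Then $w_n\asymp\varepsilon_n$, and*
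$$
\sup_{\Theta\in\mathcal N_n}\mathbb E_\Theta\|\widehat\Theta-\Theta\|_\infty=(1+o(1))\,w_n,\qquad
\inf_{\widetilde\Theta}\sup_{\Theta\in\mathcal N_n}\mathbb E_\Theta\|\widetilde\Theta-\Theta\|_\infty=(1+o(1))\,w_n .
$$
*The infimum includes estimators that know $\Theta^0$ and the design. Moreover, whenever $\bar d\to\infty$ and $\mathcal P(B/2,2b)$ is nonempty, the minimax risk over $\mathcal P(B,b)$ is of order $\min(1,\varepsilon_n)$.*

Thus neither the remaining logarithm nor the leading constant can be improved.

## 4 Efficient Inference at the Consistency Threshold

### 4.1 Stability of the inverse information

**Proposition 4.1.** *Under the assumptions of Theorem 3.1,*
$$
C_A:=1\vee\frac{\|\mathcal A^\dagger\|_{\infty\to\infty}}{d_1d_2}\le C .
$$
*If $\Gamma=e_t(e_m-e_{m'})^\top$, then in a normalized factorization of $\Theta^\star$,*
$$
V_\Gamma\asymp d_1|l_m-l_{m'}|^2+d_2|a_t|^2 .
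$$

The alignment condition of LSS is equivalent to $V_\Gamma\gtrsim\bar d$ for all score gaps. By pigeonhole, some two models satisfy $|l_m-l_{m'}|\le Cd_2^{-1/r}$. Uniform alignment therefore always fails when $d_2\to\infty$ and $d_1/d_2\to\infty$. We do not assume it.

### 4.2 Joint Gaussian approximation

For distinct score gaps $\Gamma_1,\dots,\Gamma_q$, put $\psi_j=\langle\Gamma_j,\Theta^\star\rangle$ and $\widehat\psi_j=\langle\Gamma_j,\widehat\Theta\rangle$. With $\check\theta$ taken from the unshifted run of Algorithm 1, define
$$
\Sigma_{jk}=\langle\Gamma_j,\mathcal A^\dagger\Gamma_k\rangle,\qquad
\widehat\Sigma_{jk}=\big\langle g_{\check\theta}(\Gamma_j),\,H_{I_6}(\check\theta)^-g_{\check\theta}(\Gamma_k)\big\rangle .
$$
The matrix $\Sigma$ is the joint efficiency bound, and $\widehat\Sigma$ is positive semidefinite.

**Theorem 4.2 (Efficient joint inference).** *Under the assumptions of Theorem 3.1, suppose $\min_j\Sigma_{jj}>0$ and let $\zeta=\bar d/(n\min_j\Sigma_{jj})^{1/2}$. For every rectangle $\mathcal E\subset\mathbb R^q$,*
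$$
\big|\Pr\{\sqrt n(\widehat\psi-\psi)\in\mathcal E\}-\Pr\{N(0,\Sigma)\in\mathcal E\}\big|\le Cq^{5/4}\zeta\log(e+1/\zeta).
$$
*If $q$ is fixed and $\zeta\to0$, then $\widehat\Sigma_{jk}-\Sigma_{jk}=O_P(\zeta\sqrt{\Sigma_{jj}\Sigma_{kk}})$. In particular, Wald intervals have asymptotically exact coverage.*

For gaps with $\Sigma_{jj}\gtrsim\bar d$ we have $\zeta\asymp\sqrt{\bar d/n}$, so $n/\bar d\to\infty$ suffices. This condition cannot be weakened.

**Proposition 4.3.** *Assume (1). Suppose a score gap $\Gamma$ has $V_\Gamma\gtrsim\bar d$ at some $\Theta^0\in\mathcal P(B/2,2b)$. If $n=O(\bar d)$, no estimator of $\langle\Gamma,\Theta\rangle$ is uniformly consistent over $\mathcal P(B,b)$.*

## 5 Rank and Top-$K$ Certification Without Alignment

The number of gaps may now grow, and their variances may vanish. Put $\lambda=\log(2q)$ and $\omega=(\bar d\lambda/n)^{1/8}$, and fix $\alpha\in(0,1)$.

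**Algorithm 2 (Simultaneous certification).**

1. Set $\widehat s_j^{\,2}=\widehat\Sigma_{jj}+\omega\bar d$.
2. Let $\widehat c$ be the conditional $(1-\alpha)$-quantile of $\max_j|Z_j|/\widehat s_j$ for $Z\sim N(0,\widehat\Sigma)$.
3. Form the bands $\widehat\psi_j\pm(\widehat c+\omega\sqrt\lambda)\,\widehat s_j/\sqrt n$.
4. Count the competitors that the bands place strictly above model $m$ on task $t$, and those placed strictly below. With these counts $N^+$ and $N^-$, report the rank interval $[1+N^+,\,d_2-N^-]$.
5. Certify top-$K$ if $d_2-N^-\le K$, and non-top-$K$ if $N^+\ge K$. Otherwise report the pair as unresolved.

Steps 4 and 5 are the inversion used by Mogstad et al. (2024) and LSS. The padding in steps 1 and 3 is in the spirit of Andrews and Shi (2013).

**Theorem 5.1 (Simultaneous validity).** *Under the assumptions of Theorem 3.1, suppose $\bar d\log(2q)/n\to0$. With probability at least $1-\alpha-o(1)$, all bands, rank intervals and certificates are correct. The half-widths are $O_P(\sqrt{\bar d\lambda/n})$ uniformly in $j$.*

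*If also $\min_j\Sigma_{jj}\gtrsim\bar d$, then for each fixed $\alpha_1\in(0,\alpha)$ the half-widths are at most $\{c^\circ+o_P(\sqrt\lambda)\}\sqrt{\Sigma_{jj}/n}$. Here $c^\circ$ is the $(1-\alpha_1)$-quantile of $\max_j|Z_j|/\sqrt{\Sigma_{jj}}$ for $Z\sim N(0,\Sigma)$.*

Taking all gaps covers the whole leaderboard when $n\gg\bar d\log\bar d$. By Theorem 3.3, this is also the threshold for uniformly consistent estimation of the scores. The padding may make coverage conservative.

---

# Supplementary Material

| Result | Proof |
|---|---|
| Proposition 4.1 | Section S.1 |
| Theorem 3.1 and Corollary 3.2 | Section S.2 |
| Theorem 3.3 | Section S.3 |
| Theorem 4.2 and Proposition 4.3 | Section S.4 |
| Theorem 5.1 | Section S.5 |

## S.1 Notation, information geometry, and moment calibration

### S.1.1 Notation and elementary bounds

Let $\theta^\star=(A,L)$ be a normalized factorization of $\Theta^\star$. It is unique up to a common rotation of the node vectors. Since $L=\Theta^{\star\top}A/d_1$,
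$$
\mathbf 1^\top L=0,\qquad L^\top L\succeq b^2d_2\,\mathrm{Id},\qquad |l_m|\le B,\qquad |a_t|\le B/b .
$$
In particular $|\theta^\star_v|\le M-1$. The symbols $g$ and $z_v$ without a parameter are evaluated at $\theta^\star$.

For $u=(U,W)$ put $Ju=(UL^\top+AW^\top)R$. The range of $J$ is $\mathbb T$, and its adjoint satisfies $J^*X=g(X)$. Define
$$
S^\star_I=S_I(\theta^\star)=J^*\Xi_I,\qquad H(\theta)=\mathbb EH_I(\theta),\qquad H=H(\theta^\star)=J^*GJ .
$$
Write $H=D+Q$, where $D$ is the block-diagonal part, with blocks $D_v=d_v\mathbb E[\sigma'(\eta^\star)z_vz_v^\top]$. Put
$$
[u]_v=|u_v|+\|u\|,\qquad |u|_X=\sum_{v\in X}|u_v| .
$$

The upper bound in (1) gives, for distinct nodes $v,w$,
$$
\Pr(v\in X)\le C/d_v,\qquad \Pr(v,w\in X)\le C/(d_vd_w). \tag{S1}
$$
Each comparison contains three nodes, and $\sum_v1/d_v=2$. Hence
$$
\mathbb E|u|_X^2\le C\|u\|^2,\qquad d_v\,\mathbb E[\mathbf 1\{v\in X\}|u|_X^2]\le C[u]_v^2, \tag{S2}
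$$
$$
|(Qu)_v|\le Cd_v\sum_{w\ne v}\Pr(v,w\in X)|u_w|\le C\|u\| . \tag{S3}
$$
For $\theta\in\mathcal B$ and $\Delta=\theta-\theta^\star$, we have $|z_v(\theta,X)|\le2M$ and $\|g_\theta(X)\|\le C\sqrt{\bar d}$. Bilinearity gives
$$
|z_v(\theta,X)-z_v|+|\eta_\theta-\eta^\star|\le C|\Delta|_X,\qquad |\eta_\theta-\eta^\star-\langle g,\Delta\rangle|\le|\Delta|_X^2 . \tag{S4}
$$
Finally, the definition of $J$ gives
$$
|(Ju)_{tm}|\le C([u]_t+[u]_m),\qquad \|Ju\|_F\le C\sqrt{d_1d_2}\,\|u\| . \tag{S5}
$$

### S.1.2 The inverse information

**Lemma S.1.** *The following hold with constants that do not depend on $M$ or $\tau$.*

1. *$\ker H=\ker J$. The nonzero eigenvalues of $H$, and all eigenvalues of each $D_v$, lie in $[c,C]$.*
2. *For $y\in\operatorname{ran}H$, we have $\|H^\dagger y\|\le C_1\|y\|$ and $[H^\dagger y]_v\le C_1[y]_v$ for every $v$.*
3. *$\mathcal A^\dagger=JH^\dagger J^*$. For every matrix $\Gamma$,*
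$$
V_\Gamma\asymp\|J^*\Gamma\|^2\le C\bar d\,\|\Gamma\|_1^2,\qquad |\phi_\Gamma|\le C\sqrt{\bar d\,V_\Gamma}.
$$

We set $\tau_0=1/(2C_1)$.

*Proof.* (1) By the design condition and bounded scores, $\langle u,Hu\rangle\asymp\|Ju\|_F^2/(d_1d_2)$. This identifies the kernel, and (S5) gives the upper bounds.

Every $T\in\mathbb T$ equals $J(U,W)$ with
$$
W=T^\top A/d_1,\qquad U=(\mathrm{Id}-AA^\top/d_1)\,TL(L^\top L)^{-1}.
$$
This preimage has norm at most $C\|T\|_F/\sqrt{d_1d_2}$. A vector orthogonal to $\ker J$ is the shortest preimage of its image, which proves the lower bound for $H$.

If $u$ is supported on task $t$, then $\|Ju\|_F^2=|Lu_t|^2\ge b^2d_1d_2\|u\|^2$. If it is supported on model $m$, then $\|Ju\|_F^2=d_1(1-1/d_2)|u_m|^2\ge d_1d_2\|u\|^2/2$. These inequalities bound $D_v$ from below.

(2) We use the regularity argument for integral equations of the second kind. Let $u=H^\dagger y$. Part 1 gives $\|u\|\le C\|y\|$. Since $D_vu_v=y_v-(Qu)_v$, inequality (S3) gives $|u_v|\le C(|y_v|+\|y\|)$.

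(3) We have $J^*\Gamma\in\operatorname{ran}J^*=\operatorname{ran}H$. Thus $T=JH^\dagger J^*\Gamma\in\mathbb T$ satisfies $J^*GT=J^*\Gamma$, that is, $P_{\mathbb T}GT=P_{\mathbb T}\Gamma$. Hence $T=\mathcal A^\dagger\Gamma$ and $V_\Gamma=\langle J^*\Gamma,H^\dagger J^*\Gamma\rangle\asymp\|J^*\Gamma\|^2$. By (S5), $\|Ju\|_\infty\le C\sqrt{\bar d}\|u\|$, so $\|J^*\Gamma\|\le C\sqrt{\bar d}\|\Gamma\|_1$. Lastly, $|\phi_\Gamma|\le\|g(X)\|\,\|H^\dagger J^*\Gamma\|$. ∎

*Proof of Proposition 4.1.* We have $(J^*\Gamma)_t=d_1L^\top\Gamma^\top e_t$ and $(J^*\Gamma)_m=d_2A^\top\Gamma Re_m$. Therefore $\max_v[J^*\Gamma]_v\le Cd_1d_2\|\Gamma\|_\infty$. Lemma S.1 and (S5) now give $\|\mathcal A^\dagger\Gamma\|_\infty\le Cd_1d_2\|\Gamma\|_\infty$. For a score gap, $\|J^*\Gamma\|^2=d_1|l_m-l_{m'}|^2+2d_2|a_t|^2$. ∎

### S.1.3 Moment calibration

Fix $p\ge1$ such that $\delta:=\sqrt{p\bar d/n}\le1$. Write $Z=\mathcal O(\rho)$ if, for every integer $j\ge1$, the norm of $Z$ has $L^{jp}$ norm at most $C_j\rho$. The constants $C_j$ may not depend on $p$, $n$, the dimensions or any node index.

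By Hölder's inequality, $\mathcal O(\rho)\mathcal O(\rho')=\mathcal O(\rho\rho')$. By Minkowski's inequality, $u_v=\mathcal O(\rho)$ for all $v$ implies $\|u\|=\mathcal O(\rho)$ and $[u]_v=\mathcal O(\rho)$.

We use the Hilbert-space moment inequality of Pinelis (1994). For i.i.d. vectors with $\|\xi\|\le a$ and $\mathbb E\|\xi\|^2\le s^2$, the $L^k$ norm of $\|\mathbb P_I\xi-\mathbb E\xi\|$ is at most $C(s\sqrt{k/|I|}+ak/|I|)$ for every $k\ge1$. For $|I|\asymp n$ it gives
$$
\mathbb E\|\xi\|^2\le\bar d\,x^2,\quad \|\xi\|\le\bar d\,y
\quad\Longrightarrow\quad
\mathbb P_I\xi-\mathbb E\xi=\mathcal O(\delta x+\delta^2y). \tag{S6}
$$
We apply (S6) conditionally on the other folds. In particular, $(S_I^\star)_v=\mathcal O(\delta)$ by (S1).

## S.2 Proof of Theorem 3.1: initializer and refinement

### S.2.1 Convex initialization and factorization

Put $\mathrm{err}(\Theta)=\|\Theta-\Theta^\star\|_F/\sqrt{d_1d_2}$.

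**Lemma S.2.** *We have $\mathrm{err}(\Theta^{(0)})=\mathcal O(\delta^{1/2})$. For every matrix $\Theta$, some normalized factorization $\theta^\star$ of $\Theta^\star$ satisfies $\|\mathsf{Fac}(\Theta)-\theta^\star\|\le C\,\mathrm{err}(\Theta)$.*

*Proof.* The truth is feasible, and feasible matrices have entries bounded by $M^2$. Let $Z$ be the supremum over feasible $\Theta$ of $|(\mathbb P_{I_1}-\mathbb E)\ell(Y,\langle X,\Theta\rangle)|$. Strong convexity of the loss on bounded intervals and (1) give $\mathrm{err}(\Theta^{(0)})^2\le CZ$.

Grothendieck's inequality places the unit ball of $\|\cdot\|_{\rm fac}$ inside twice the convex hull of the rank-one sign matrices. There are at most $2^{d_1+d_2}$ such matrices, and $\ell(y,\cdot)$ is 1-Lipschitz. Symmetrization, contraction and the finite-class maximal inequality therefore give $\mathbb EZ\le C\sqrt{\bar d/n}$. Changing one observation changes $Z$ by at most $C/n$, so the bounded-differences inequality gives $Z=\mathcal O(\delta)$.

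For the second claim let $E=\Theta-\Theta^\star$. Optimality of the truncated SVD gives $\|(\mathrm{Id}-\widehat U\widehat U^\top)\Theta\|_F\le\|E\|_F$. Hence $\|(\mathrm{Id}-\widehat U\widehat U^\top)\Theta^\star\|_F\le2\|E\|_F$. Let $U^\star$ be the orthonormal basis of the column space of $\Theta^\star$ closest to $\widehat U$. Then
$$
\|\widehat U-U^\star\|_F\le\sqrt2\,\|(\mathrm{Id}-\widehat U\widehat U^\top)U^\star\|_F\le C\,\mathrm{err}(\Theta).
$$
Also $\|\Theta^\top\widehat U-\Theta^{\star\top}U^\star\|_F\le\|E\|_F+B\sqrt{d_1d_2}\,\|\widehat U-U^\star\|_F$. Take $\theta^\star=(\sqrt{d_1}U^\star,\Theta^{\star\top}U^\star/\sqrt{d_1})$. Projection onto $\mathcal B$ cannot increase the distance to $\theta^\star$. ∎

In Lemmas S.3–S.6, the vector $\theta\in\mathcal B$ and the normalized factorization $\theta^\star$ may be random, but are independent of the folds being used. We write $\Delta=\theta-\theta^\star$ and assume $\delta\le\rho\le1$.

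### S.2.2 The local step

**Lemma S.3.** *If $[\Delta]_v=\mathcal O(\rho)$, then $S_I(\theta)_v=(S_I^\star-H\Delta)_v+\mathcal O(\rho^2)$.*

*Proof.* Condition on $(\theta,\theta^\star)$. The mean of $S_I(\theta)_v$ is $d_v\mathbb E[\{\sigma(\eta^\star)-\sigma(\eta_\theta)\}z_v(\theta,X)]$. By Taylor's theorem, (S4) and (S2), it differs from $-(H\Delta)_v$ by at most $C[\Delta]_v^2$.

Each summand of $S_I(\theta)_v-(S_I^\star)_v$ is bounded by $Cd_v\mathbf 1\{v\in X\}|\Delta|_X$. It is therefore at most $C\bar d$, with second moment at most $C\bar d[\Delta]_v^2$. By (S6), the fluctuation is $\mathcal O(\delta\rho+\delta^2)$. ∎

**Lemma S.4.** *If $\|\Delta\|=\mathcal O(\rho)$, then $x_v=\mathsf{Loc}_I(\theta)_v-\theta^\star_v$ satisfies*
$$
x_v=\mathcal O(\rho),\qquad D_vx_v=(S_I^\star-Q\Delta)_v+\mathcal O(\rho^2).
$$

*Proof.* Let $f(y)=d_v\mathbb P_I\ell(Y,\eta_{\theta[v\to y]})$, $s=-\nabla f(\theta_v^\star)$ and $\widehat D=\nabla^2f(\theta_v^\star)$. Apply Lemma S.3 to $\theta[v\to\theta_v^\star]$, whose error vanishes at $v$. With (S3), it gives
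$$
s=(S_I^\star-Q\Delta)_v+\mathcal O(\rho^2)=\mathcal O(\rho).
$$
By (S1), (S2) and (S4), the conditional mean of $\widehat D$ is within $C\|\Delta\|$ of $D_v$. Thus (S6) gives $\widehat D=D_v+\mathcal O(\rho)$.

The vector $z_v(\theta,X)$ does not depend on $\theta_v$, and $|(\log\sigma')'|\le1$. Hence
$$
e^{-2M|y-\theta_v^\star|}\widehat D\preceq\nabla^2f(y)\preceq e^{2M|y-\theta_v^\star|}\widehat D. \tag{S7}
$$
If $\|\widehat D-D_v\|_{\rm op}\le\lambda_{\min}(D_v)/2$, then $f$ is strongly convex on the ball, and $f(\theta_v^\star+x_v)\le f(\theta_v^\star)$ implies $|x_v|\le C|s|$. Otherwise $|x_v|\le2M\le C\|\widehat D-D_v\|_{\rm op}$. Therefore $x_v=\mathcal O(\rho)$.

If $|x_v|<1$, the minimizer is interior and the gradient vanishes there. Then (S7) gives $|s-\widehat Dx_v|\le C\|\widehat D\|_{\rm op}|x_v|^2$. If $|x_v|\ge1$, then $|s-\widehat Dx_v|\le|s||x_v|+\|\widehat D\|_{\rm op}|x_v|^2$. Both bounds are $\mathcal O(\rho^2)$, and so is $(\widehat D-D_v)x_v$. ∎

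### S.2.3 The global step

When $n\ll\bar d\log\bar d$, the empirical information need not be close to $H$ in operator norm. We instead control its truncated inverse on one vector at a time. The proof uses the power-series method for Sylvester equations (Bhatia, 1997, Chapter VII).

**Lemma S.5.** *Let $u\in\operatorname{ran}H$, with $(\theta,\theta^\star,u)$ independent of fold $I$. Conditionally on this triple,*
$$
\|H_I(\theta)^-Hu-u\|=\mathcal O(N(u)),\qquad N(u):=\delta\|u\|+\Big(\sum_v[\Delta]_v^2[u]_v^2/d_v\Big)^{1/2}.
$$

*Proof.* Write $\widehat H=H_I(\theta)$ and fix a vector $y$. The summands of $\widehat Hy$ have norm at most $C\bar d\|y\|$. By (S2), their second moment is at most $C\bar d\|y\|^2$. Hence $(\widehat H-H(\theta))y=\mathcal O(\delta\|y\|)$. Moreover, by (S4), (S2) and Cauchy–Schwarz,
$$
|((H(\theta)-H)y)_v|\le Cd_v\mathbb E[\mathbf 1\{v\in X\}|\Delta|_X|y|_X]\le C[\Delta]_v[y]_v .
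$$
Together these give $\|(\widehat H-H)y\|=\mathcal O(N(y))$.

Let $\Pi$ be the spectral projector of $\widehat H$ onto $[0,\tau)$. Then
$$
\widehat H^-Hu-u=\widehat H^-(H-\widehat H)u-\Pi u .
$$
Put $u^{(k)}=(H^\dagger)^ku$. Since $u^{(k)}=Hu^{(k+1)}$, and $\Pi$ commutes with $\widehat H$,
$$
\|\Pi u^{(k)}\|\le\|(H-\widehat H)u^{(k+1)}\|+\tau\|\Pi u^{(k+1)}\| .
$$
Iterate this inequality, noting that $\tau^k\|u^{(k)}\|\le2^{-k}\|u\|\to0$. As $\|\widehat H^-\|_{\rm op}\le1/\tau$, we obtain
$$
\|\widehat H^-Hu-u\|\le\sum_{k\ge0}\tau^{k-1}\|(H-\widehat H)u^{(k)}\| .
$$
Lemma S.1(2) gives $N(u^{(k)})\le C_1^kN(u)$. Since $\tau C_1\le1/2$, Minkowski's inequality sums the series. ∎

**Lemma S.6.** *If $\Delta_v=\mathcal O(\rho)$ for all $v$, then $\mathsf{Glob}_{I,I'}(\theta)-\theta^\star=w+e$, where*
$$
Hw=S_{I'}^\star,\qquad Jw=\mathcal A^\dagger\Xi_{I'},\qquad w_v=\mathcal O(\rho),\qquad \|e\|=\mathcal O(\rho^2).
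$$

*Proof.* Set $u=H^\dagger(S_{I'}^\star-H\Delta)$ and $w=\Delta+u$. Because $S_{I'}^\star\in\operatorname{ran}H$, we have $Hw=S_{I'}^\star$. Because $\ker H=\ker J$, we have $Jw=JH^\dagger Hw=\mathcal A^\dagger\Xi_{I'}$. Lemma S.1 and (S3) show that $u_v$ and $w_v$ are $\mathcal O(\rho)$.

Lemma S.3 gives $\|S_{I'}(\theta)-Hu\|=\mathcal O(\rho^2)$. The vector $u$ does not involve fold $I$, and $N(u)=\mathcal O(\rho^2)$. Lemma S.5 therefore yields
$$
\|\theta+H_I(\theta)^-S_{I'}(\theta)-(\theta^\star+w)\|=\mathcal O(\rho^2).
$$
The map $\mathrm{Proj}$ is 1-Lipschitz. It moves $\theta_v^\star+w_v$ by at most $|w_v|\mathbf 1\{|w_v|>1\}\le|w_v|^2=\mathcal O(\rho^2)$. ∎

### S.2.4 Final assembly

For $\Delta=(U,W)$ we have the identity
$$
\Theta(\theta^\star+\Delta)-\Theta^\star=J\Delta+UW^\top R. \tag{S8}
$$
The last matrix has Frobenius norm at most $\sqrt{d_1d_2}\|\Delta\|^2$. Its $(t,m)$ entry is at most $C[\Delta]_t[\Delta]_m$ in absolute value.

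**Step 1: the first sweep.** Apply Lemmas S.2, S.4 and S.6 with $\rho=\delta^{1/2}$. The output of the first global step has error $w+e$, with $\|w\|=\mathcal O(\delta^{1/2})$, $\|e\|=\mathcal O(\delta)$ and $Jw=JH^\dagger S_{I_4}^\star$. Since $\|S_{I_4}^\star\|=\mathcal O(\delta)$, (S5) and (S8) give $\mathrm{err}(\Theta^{(1)})=\mathcal O(\delta)$.

**Step 2: the second sweep.** Choose a new $\theta^\star$ by applying Lemma S.2 to $\Theta^{(1)}$. It depends only on the first four folds. Lemma S.4 gives
$$
\check\theta_v-\theta_v^\star=\mathcal O(\delta). \tag{S9}
$$
By Lemma S.6 with $\rho=\delta$, the second global step has error $w+e$, where $Hw=S_{I_7}^\star$, $w_v=\mathcal O(\delta)$ and $\|e\|=\mathcal O(\delta^2)$.

Let $x$ be the error after the last local step. By (S3), $(Qe)_v=\mathcal O(\delta^2)$. Also $Qw=S_{I_7}^\star-Dw$. Lemma S.4 therefore gives $x_v=\mathcal O(\delta)$ and
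$$
x_v=w_v+D_v^{-1}(S_{I_8}^\star-S_{I_7}^\star)_v+\mathcal O(\delta^2).
$$
By (S5) and (S8), entry by entry,
$$
\Theta^{(2)}-\Theta^\star=\mathcal A^\dagger\Xi_{I_7}+JD^{-1}J^*(\Xi_{I_8}-\Xi_{I_7})+\mathcal O(\delta^2).
$$

**Step 3: cyclic averaging.** A common rotation of the node vectors leaves $JD^{-1}J^*$ unchanged. This operator is therefore deterministic and is the same in all eight runs. The middle terms cancel in the average, and the first terms average over all retained observations. By Lemma S.1(3), the influence values of an entry are bounded by $C\bar d$. Restoring the discarded observations thus changes each entry of the linear term by at most $C\bar d/n$. This proves Theorem 3.1 when $\delta\le1$.

For any $p\ge1$, the moment inequality bounds the $L^p$ norm of each entry of $\mathcal A^\dagger\Xi_{[n]}$ by $C(\delta+\delta^2)$. Since $\|\widehat\Theta\|_\infty\le2M^2$, the theorem also holds when $\delta>1$. ∎

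*Proof of Corollary 3.2.* Each entry of $\widehat\Theta-\Theta^\star$ has $L^p$ norm at most $C\delta$. This follows from the expansion if $\delta\le1$ and from boundedness otherwise. Take $p=x+\log(d_1d_2)$, and apply Markov's inequality and a union bound. Two scores that differ by more than twice the max-norm error are ordered correctly. ∎

## S.3 Proof of Theorem 3.3: the exact risk

Fix a small $\gamma>0$. Write $x\lessapprox y$ if $x\le y+C\gamma\varepsilon_n+o(\varepsilon_n)$, with $C$ independent of $\gamma$. By rotation invariance we may take $\theta^0=\mathsf{Fac}(\Theta^0)$. Let $D_v^0$ be the diagonal blocks at $\theta^0$, so that $\operatorname{Cov}(\xi_v)=d_v(D_v^0)^{-1}/n$.

### S.3.1 Reduction to finitely many cells

The pairs $(\theta_v^0,D_v^0)$ lie in a bounded set of fixed dimension. Partition the tasks, and separately the models, into $O_\gamma(1)$ cells on which these pairs vary by at most $\gamma$. Subdivide so that each cell has at most $\max(1,\gamma d_v)$ nodes. The number of cells remains $O_\gamma(1)$.

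For a task cell $\mathcal T$ and a model cell $\mathcal M$, choose representative values $(a,D_{\mathcal T})$ and $(l,D_{\mathcal M})$. Define
$$
h_1=\Big(\frac{2d_1\log|\mathcal T|}{n}\,l^\top D_{\mathcal T}^{-1}l\Big)^{1/2},\qquad
h_2=\Big(\frac{2d_2\log|\mathcal M|}{n}\,a^\top D_{\mathcal M}^{-1}a\Big)^{1/2}.
$$
Let $h$ be the maximum of $h_1+h_2$ over pairs of cells. Then $h\le C\varepsilon_n$.

Suppose each random vector $\chi_v$ is centered Gaussian, or is a sum of independent centered terms bounded by $C\bar d/n$. Suppose also that its covariance is at most $(1+o(1))d_v(D_v^0)^{-1}/n$, uniformly in $v$. We claim that
$$
\mathbb E\max_v|\chi_v|\le C\varepsilon_n,\qquad
\mathbb E\max_{t,m}|\chi_t^\top l_m^0+\chi_m^\top a_t^0|\lessapprox h. \tag{S10}
$$
The first bound follows from Bernstein's inequality and a union bound. It lets us replace $l_m^0$ and $a_t^0$ by their representatives at cost $C\gamma\varepsilon_n$. Within a cell, the same argument gives, with probability at least $1-2e^{-x}$,
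$$
\max_{t\in\mathcal T}|\chi_t^\top l|\le(1+C\gamma)h_1+C\sqrt{x\bar d/n}+C\bar d(x+\log\bar d)/n .
$$
The excess over $(1+C\gamma)h_1$ thus has expectation at most $C(\sqrt{\bar d/n}+\varepsilon_n^2)=o(\varepsilon_n)$. Model cells are treated in the same way. Summing the excesses over the $O_\gamma(1)$ pairs of cells proves (S10).

In particular $w_n\lessapprox h$. The expected maximum of $k$ independent centered normals with variances at least $s^2$ is at least $s(\sqrt{2\log k}-C)$. Restricting the maximum in $w_n$ to a pair of cells attaining $h$ therefore gives $h\lessapprox w_n$.

Some model has $|l_m^0|\ge b$, and some task has $|a_t^0|\ge1$. Fix such a node on the smaller side, integrate out its vector $\xi_v$ by Jensen's inequality, and maximize over the larger side. This gives $w_n\ge c\varepsilon_n$.

### S.3.2 Upper bound

Let the truth be any $\Theta\in\mathcal N_n$. Lemma S.2 gives a normalized factorization with $\|A-A^0\|_F\le C\rho_n\sqrt{d_1}$. The formulas
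$$
l_m=A^\top\Theta e_m/d_1,\qquad a_t=(L^\top L)^{-1}L^\top\Theta^\top e_t,
$$
used in this order, give $\max_v|\theta_v^\star-\theta_v^0|\le C\rho_n$. Hence $\max_v\|D_v-D_v^0\|_{\rm op}\le C\rho_n$.

Theorem 3.1 with $p=1+\log(d_1d_2)$ gives $\mathbb E\|\mathcal R\|_\infty\le C\varepsilon_n^2$. Put $u=H^\dagger S^\star_{[n]}$, $\bar u=d_2^{-1}\sum_mu_m$ and $\chi_v=D_v^{-1}(S_{[n]}^\star)_v$. The linear term is $Ju$, and
$$
(Ju)_{tm}=u_t^\top l_m+a_t^\top(u_m-\bar u),\qquad u_v=\chi_v-D_v^{-1}(Qu)_v .
$$
By (S3) and Lemma S.1, each coordinate of $\bar u$ and of $(Qu)_v$ has the form $\langle y,S_{[n]}^\star\rangle$ for a deterministic $y$ with $\|y\|\le C$. Its variance is at most $C/n$, and its summands are at most $C\sqrt{\bar d}/n$. The expected maximum of these coordinates is therefore $O(\varepsilon_n/\sqrt{\bar d})$.

The vectors $\chi_v$ have covariance $d_vD_v^{-1}/n$, so (S10) applies to them. Uniformly over $\mathcal N_n$, we conclude that $\mathbb E\|\widehat\Theta-\Theta\|_\infty\lessapprox h$.

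### S.3.3 Lower bound

**Step 1: the prior.** Let $\mathcal T,\mathcal M$ attain $h$. Call $\mathcal T$ and its nodes *active* if $h_1>\gamma\varepsilon_n$, and likewise $\mathcal M$ if $h_2>\gamma\varepsilon_n$. If neither is active, then $h\lessapprox0$ and there is nothing to prove. The size of an active cell tends to infinity, and hence is at most $\gamma d_v$.

Put $\beta=1-C_3\gamma$, with $C_3$ chosen in Step 3. For active nodes define
$$
u_t=\frac{\beta h_1D_{\mathcal T}^{-1}l}{l^\top D_{\mathcal T}^{-1}l},\qquad
u_m=\frac{\beta h_2D_{\mathcal M}^{-1}a}{a^\top D_{\mathcal M}^{-1}a},
$$
and set $u_v=0$ at all other nodes. For active tasks, $u_t^\top l=\beta h_1$ and $nu_t^\top D_{\mathcal T}u_t/d_1=2\beta^2\log|\mathcal T|$. The analogous identities hold for active models. In particular $|u_v|\le C\varepsilon_n$.

Draw independent uniform signs $s_v$ and let $\Theta_s=\Theta((\theta_v^0+s_vu_v)_v)$. Then $\|\Theta_s-\Theta^0\|_\infty\le C\varepsilon_n$, so $\Theta_s\in\mathcal N_n$ for large $n$ by Weyl's inequality. At most a fraction $\gamma$ of the models move, so centering contributes $O(\gamma\varepsilon_n)$. On $\mathcal T\times\mathcal M$, (S8) gives
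$$
(\Theta_s-\Theta^0)_{tm}=s_tu_t^\top l+s_mu_m^\top a+O(\gamma\varepsilon_n+\varepsilon_n^2). \tag{S11}
$$

**Step 2: removing interactions.** Consider a comparison containing a set $\mathcal S$ of two or three active nodes. Expand its win probability in the signs as
$$
\sum_{\mathcal U\subseteq\mathcal S}f_{\mathcal U}\prod_{v\in\mathcal U}s_v .
$$
The coefficients are averaged mixed differences of a function with bounded derivatives. Thus $|f_{\mathcal U}|\le C\prod_{v\in\mathcal U}|u_v|$, and $f_\varnothing\in[c,1-c]$.

Replace the outcome by conditionally independent variables $Z_v\in\{\pm1\}$, $v\in\mathcal S$, with means $C_2|u_v|s_v$. For a large constant $C_2$, the number
$$
\sum_{\mathcal U\subseteq\mathcal S}f_{\mathcal U}\prod_{v\in\mathcal U}\frac{Z_v}{C_2|u_v|}
$$
always lies in $[0,1]$. Its mean is the original win probability. The original outcome can therefore be simulated from the $Z_v$ without knowing $s$, and the replacement cannot increase the Bayes risk.

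Make this replacement in every such comparison. Given $X_1,\dots,X_n$, each observation now depends on at most one sign.

**Step 3: many signs remain undetermined.** The observations that depend on $s_v$ are independent binary variables with logits $\eta_i+s_v\kappa_i$. For an unreplaced comparison, $\eta_i=\eta_{\theta^0}(X_i)$ and $\kappa_i=z_v(\theta^0,X_i)^\top u_v$. For a replaced one, $\eta_i=0$ and $|\kappa_i|\le C|u_v|$.

Let $\Lambda_v=\sum_i\sigma'(\eta_i)\kappa_i^2$, and let $k$ be the size of the cell of $v$. By (S1), a comparison contains both $v$ and another active node with probability at most $C\gamma/d_v$. Hence
$$
\mathbb E\Lambda_v\le\frac n{d_v}\big(u_v^\top D_v^0u_v+C\gamma|u_v|^2\big)\le2\beta^2(1+C\gamma)\log k\le2(1-3\gamma)\log k,
$$
where the last inequality fixes $C_3$. The variable $\Lambda_v$ is a sum of independent nonnegative terms that are uniformly $o(1)$, so its variance is $o(\log k)$. Chebyshev's and Markov's inequalities show that, with probability tending to one, at least half the nodes of each active cell satisfy
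$$
\Lambda_v\le2(1-2\gamma)\log k. \tag{S12}
$$

Condition on such $X_1,\dots,X_n$. Let $P_\pm$ be the laws of the data of node $v$ under $s_v=\pm1$, and let $P_0$ have logits $\eta_i$. Taylor's theorem gives
$$
\log(dP_\pm/dP_0)=\pm W_v-(1+o(1))\Lambda_v/2,
$$
where $W_v$ has mean zero and variance $\Lambda_v$ under $P_0$, and the $o(1)$ is deterministic and uniform. Since $P_0(|W_v|\le\sqrt{2\Lambda_v})\ge1/2$, every node satisfying (S12) has, for large $n$,
$$
\pi_v:=\int\min(dP_+,dP_-)\ge\tfrac12e^{-(1+o(1))\Lambda_v/2-\sqrt{2\Lambda_v}}\ge k^{-1+\gamma}.
$$

We can generate the data of node $v$ as follows. With probability $\pi_v$, independently of $s_v$, declare $v$ *erased* and draw from the common law $\min(P_+,P_-)/\pi_v$. Otherwise draw from the normalized remainder of $P_{s_v}$. Erasures are independent, and their expected number in an active cell is at least $k^\gamma/2$. Their number therefore tends to infinity in probability.

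**Step 4: the loss.** Reveal the erasure indicators and all unerased signs to the estimator. The erased signs remain independent and uniform. Form a diverging number of pairs $(t,m)\in\mathcal T\times\mathcal M$, using distinct erased nodes from each active cell and any node from an inactive cell.

Independently across pairs, with probability at least $1/4$, all active signs of the pair oppose the sign of $(\widetilde\Theta-\Theta^0)_{tm}$. This happens for some pair with probability tending to one. By (S11), the error at that entry is at least $h-C\gamma\varepsilon_n-o(\varepsilon_n)$. Hence $h\lessapprox$ the local minimax risk.

Combining Sections S.3.1–S.3.3 and letting $\gamma\downarrow0$ proves both asymptotic equalities.

**Step 5: the global rate.** Let $R_n$ be the minimax risk over $\mathcal P(B,b)$. Corollary 3.2 and boundedness give $R_n\le C\min(1,\varepsilon_n)$. The local result gives the matching lower bound along subsequences with $\varepsilon_n\to0$.

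It remains to exclude a subsequence on which $\varepsilon_n$ stays away from zero and $R_n\to0$. Keep the dimensions and design, and raise the sample size to $n'=\lceil\bar d\log\bar d/(R_n+1/\bar d)\rceil$, which eventually exceeds $n$. More data cannot increase the minimax risk. The local result at $n'$ thus gives $R_n\ge c\sqrt{R_n+1/\bar d}$, a contradiction. ∎

## S.4 Proofs of Theorem 4.2 and Proposition 4.3

### S.4.1 Gaussian approximation

We use the theorem of Bentkus (2003). For i.i.d. centered vectors $\xi_i\in\mathbb R^k$ with identity covariance, the laws of $n^{-1/2}\sum_i\xi_i$ and $N(0,\mathrm{Id})$ differ on every convex set by at most $Ck^{1/4}\mathbb E|\xi_1|^3/\sqrt n$.

Whiten $(\phi_{\Gamma_j})_{j\le q}$ on the range of $\Sigma$, and call the result $\xi$. Every projection of $\xi$ on a unit vector equals $\phi_\Gamma$ for a matrix $\Gamma$ with $V_\Gamma=1$. Lemma S.1(3) gives $|\xi|\le C\sqrt{\bar d}$, so $\mathbb E|\xi|^3\le Cq\sqrt{\bar d}$. The approximation error for the linear term is at most $Cq^{5/4}\sqrt{\bar d/n}$. This is at most $Cq^{5/4}\zeta$, because $\Sigma_{jj}\le C\bar d$.

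Let $x=\log(e+1/\zeta)$. By Theorem 3.1 with $p=x$,
$$
\max_j\sqrt n\,|\langle\Gamma_j,\mathcal R\rangle|/\sqrt{\Sigma_{jj}}\le Cx\zeta
$$
outside an event of probability at most $qe^{-x}\le q\zeta$. Moving each face of a rectangle by $Cx\zeta$ standard deviations changes its Gaussian probability by at most $Cqx\zeta$. This proves the first claim of Theorem 4.2.

### S.4.2 Covariance estimation

Use the factorization $\theta^\star$ of (S9). Put $g_j=g(\Gamma_j)$, $\widehat g_j=g_{\check\theta}(\Gamma_j)$, $\widehat H=H_{I_6}(\check\theta)$ and $u=H^\dagger g_k$. Then
$$
\widehat\Sigma_{jk}-\Sigma_{jk}=\langle\widehat g_j-g_j,\widehat H^-\widehat g_k\rangle+\langle g_j,\widehat H^-(\widehat g_k-g_k)\rangle+\langle g_j,\widehat H^-Hu-u\rangle .
$$
By (S4) and (S9), $\|\widehat g_j-g_j\|=\mathcal O(\delta\sqrt{\bar d})$. The numbers $[u]_v$ are invariant under rotation of $\theta^\star$, so they are deterministic. Minkowski's inequality and Lemma S.5 then give $\|\widehat H^-Hu-u\|=\mathcal O(\delta\|u\|)$. Since $\|g_j\|^2\asymp\Sigma_{jj}\le C\bar d$ and $\|u\|\le C\|g_k\|$,
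$$
\widehat\Sigma_{jk}-\Sigma_{jk}=\mathcal O\Big(\delta\sqrt{\bar d\,\Sigma_{jj}}+\delta\sqrt{\bar d\,\Sigma_{kk}}+\delta^2\bar d\Big). \tag{S13}
$$
With $p=1$, the right side divided by $\sqrt{\Sigma_{jj}\Sigma_{kk}}$ is $O_P(\zeta+\zeta^2)$. Slutsky's lemma gives the coverage of Wald intervals. ∎

### S.4.3 Necessity of $n/\bar d\to\infty$

By Proposition 4.1, some node $v\in\Gamma$ has $d_v\gtrsim\bar d$ and $|z_v(\theta^0,\Gamma)|\gtrsim1$. Move $\theta_v^0$ by a small fixed multiple of $z_v(\theta^0,\Gamma)$. The resulting matrix remains in $\mathcal P(B,b)$, and the gap changes by an amount bounded away from zero.

Only comparisons containing $v$ change their law. The Kullback–Leibler divergence between the two samples is therefore at most $Cn/d_v=O(1)$. The two parameters cannot be distinguished with vanishing error probabilities, which rules out uniform consistency. ∎

## S.5 Proof of Theorem 5.1

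We use the following special cases of Theorems 3.1 and 3.2 of Chernozhukov, Chetverikov and Kato (2016). They hold for $k\ge2$, $x>0$ and $z\in\mathbb R$, with universal constants.

**(G1)** Let $\xi_i\in\mathbb R^k$ be i.i.d. and centered, with $|\xi_{ij}|\le cx\sqrt n/\log k$. Let $Z$ be centered Gaussian with the same covariance. Then
$$
\Pr\Big(\max_jn^{-1/2}\sum_i\xi_{ij}>z+x\Big)\le\Pr(\max_jZ_j>z)+\frac{C\log^2k}{x^3\sqrt n}\Big(\max_j\mathbb E|\xi_{1j}|^3+\mathbb E\max_j|Z_j|^3\Big).
$$

**(G2)** If centered Gaussian vectors $Z,Z'\in\mathbb R^k$ have covariances differing entrywise by at most $\nu$, then
$$
\Pr(\max_jZ_j>z+x)\le\Pr(\max_jZ_j'>z)+Cx^{-1}\sqrt{\nu\log k}.
$$

We apply both to the $k=2q$ signed coordinates, with $x=\omega\sqrt\lambda/3$.

**Step 1: plug-in errors.** Put $s_j^2=\Sigma_{jj}+\omega\bar d$ and $p=2\lambda$, so that $\delta=\sqrt2\,\omega^4$. Taking a maximum of $q^2$ variables costs at most a factor $e$ in $L^p$. Thus (S13) gives $\max_{j,k}|\widehat\Sigma_{jk}-\Sigma_{jk}|=O_P(\bar d\omega^4)$. Consequently,
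$$
\max_j\Big|\frac{\widehat s_j}{s_j}-1\Big|+\max_{j,k}\Big|\frac{\widehat\Sigma_{jk}}{\widehat s_j\widehat s_k}-\frac{\Sigma_{jk}}{s_js_k}\Big|=O_P(\omega^3). \tag{S14}
$$
Define
$$
T=\max_j\sqrt n\,|\widehat\psi_j-\psi_j|/\widehat s_j,\qquad T_0=\max_j\sqrt n\,|\mathbb P_{[n]}\phi_{\Gamma_j}|/s_j .
$$
The variables $\phi_{\Gamma_j}/s_j$ have variance at most one and are bounded by $C\sqrt{\bar d}$. Bernstein's inequality gives $T_0=O_P(\sqrt\lambda)$. Theorem 3.1 gives $\max_j\sqrt n|\langle\Gamma_j,\mathcal R\rangle|/s_j=O_P(\omega^{7/2}\sqrt\lambda)$. With (S14), it follows that $T-T_0=o_P(x)$.

**Step 2: Gaussian approximation.** Let $c(\beta)$ be the $(1-\beta)$-quantile of $\max_j|Z_j|/s_j$ for $Z\sim N(0,\Sigma)$. The envelope condition of (G1) holds for large $n$, because $x\sqrt n/\lambda=\sqrt{\bar d}/(3\omega^3)$. The two moments in (G1) are at most $C\sqrt{\bar d}$ and $C\lambda^{3/2}$, and $\lambda^{3/2}\le C\sqrt{\bar d}$ since $q\le\bar d^3$. The error term is therefore $O(\omega)$, and
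$$
\Pr\{T_0>c(\beta)+x\}\le\beta+o(1).
$$

**Step 3: calibration.** Fix $0<\alpha_1<\alpha<\alpha_2<1$. By (S14), the error term in (G2) is $O_P(\sqrt\omega)$. Applying (G2) in both directions shows that, with probability tending to one,
$$
c(\alpha_2)-x\le\widehat c\le c(\alpha_1)+x .
$$
Hence
$$
\Pr(T>\widehat c+3x)\le\Pr\{T_0>c(\alpha_2)+x\}+o(1)\le\alpha_2+o(1).
$$
Letting $\alpha_2\downarrow\alpha$ proves simultaneous coverage of the bands.

**Step 4: ranks and widths.** On the coverage event, every declared ordering is strict and correct. Thus $1+N^+\le\mathrm{rk}_t(m)\le d_2-N^-$ for every reported pair, and every certificate is correct.

We have $c(\alpha_1)=O(\sqrt\lambda)$ and $s_j^2\le C\bar d$, which give the general width bound. If $\min_j\Sigma_{jj}\gtrsim\bar d$, then $\widehat s_j/\sqrt{\Sigma_{jj}}\to1$ uniformly in probability. Since $c(\alpha_1)\le c^\circ=O(\sqrt\lambda)$, the sharper bound follows. ∎
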